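# Variable Robustness LQG Control: Hidden Convexity at Small Risk

Claude

*Autonomous unpublished manuscript*

**Abstract—** Variable robustness control asks for the best performance that can be guaranteed with probability $1-\varepsilon$. This optimum is usually regarded as out of reach, and sampling or convex surrogates are used in its place. We show how to find it for finite-horizon linear systems with Gaussian disturbances, a nondegenerate convex quadratic cost and affine output feedback, provided that $\varepsilon\le\varepsilon_0$. Means, initial conditions and references are arbitrary. The constant $\varepsilon_0>0$ depends neither on the plant nor on the horizon; we prove that it exists, but give no numerical value.

At every risk level, the guaranteed performance can be nonconvex in the Youla parameter and the feedforward input. For $\varepsilon\le\varepsilon_0$, it becomes convex once the feedforward input is optimized out. Hence every stationary controller is globally optimal among affine controllers. Moreover, for fixed rational $\varepsilon\le\varepsilon_0$, optimization over a polytope of Youla parameters takes polynomial time. If the feedforward input is fixed at zero, the same task is NP-hard at every fixed rational risk level.

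**Index Terms—** chance constraints, LQG control, modulation of robustness, quantile optimization, hidden convexity.

## I. INTRODUCTION

A designer who accepts a small probability of failure can often promise a much better performance than one who accepts none. Campi and Garatti [1] turned this observation into a design paradigm, variable robustness control (VRC), in which the user chooses a controller from a plot of performance against violation probability. They identified the lack of tractable algorithms as the main obstacle. Regarding the optimal plot as generally unattainable, they gave a randomized method that certifies the risk of each design, but not its optimality.

This paper asks whether the optimal plot can be computed in the basic problem of stochastic control: a linear plant, Gaussian disturbances and a quadratic cost. We allow nonzero initial states, references and disturbance means, as tracking and predictive control require. These terms are a real source of difficulty. They can make the problem nonconvex however small the risk is.

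The main result is that a free feedforward input removes this nonconvexity whenever the risk is below an absolute constant. The cost that remains after the feedforward input has been optimized is exactly convex. The best affine controller can then be recognized from first-order conditions and computed to any accuracy.

PART I formulates the problem and relates it to earlier work. PART II states the results, and Section IV gives an example. Proofs are in the Appendix.

## II. PART I — VARIABLE ROBUSTNESS LQG CONTROL: PRINCIPLES

Consider the system
$$x_{t+1}=F_tx_t+G_tu_t+d_t,\qquad y_t=H_tx_t+e_t,\qquad t=0,\dots,T-1 .$$
The initial state and all disturbances are affine functions of a standard Gaussian vector $w\in\mathbb R^n$. Their means and correlations are therefore arbitrary. Let $u$ and $y$ stack the inputs and outputs. Once the state is eliminated, a cost such as
$$\sum_{t=0}^{T}(x_t-\bar x_t)^TQ_t(x_t-\bar x_t)+\sum_{t=0}^{T-1}u_t^TR_tu_t,\qquad Q_t\succeq0,\quad R_t\succ0,\tag{1}$$
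becomes a function $\ell(u,w)$.

We consider affine causal controllers $u=Ky+k$, with $K$ block lower triangular. Write $y=y^\circ+\mathcal Gu$, where $y^\circ$ is the output under zero input and $\mathcal G$ is strictly block lower triangular. The Youla, or purified-output, parametrization [7] is
$$u=\Theta y^\circ+h,\qquad \Theta=(I-K\mathcal G)^{-1}K,\qquad h=(I-K\mathcal G)^{-1}k.\tag{2}$$
It is a smooth change of variables with a smooth inverse, and $\Theta$ ranges over all block lower triangular matrices. We call $h$ the *feedforward input*.

### A. Ways to account for the disturbance

*The average approach and its variants.* LQG control minimizes $E[\ell]$. Jacobson [3] and Whittle [4] introduced risk aversion through an exponential cost, and the variance of the cost has been used for the same purpose [5], [6]. None of these criteria is the level that the cost respects with a prescribed probability.

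*Variable robustness.* That level is the quantile
$$q_\varepsilon(\Theta,h)=\min\{\lambda:\ \Pr\{\ell(\Theta y^\circ+h,w)\le\lambda\}\ge1-\varepsilon\}.\tag{3}$$
It is the worst-case cost after the best possible set of probability $\varepsilon$ has been discarded. Minimizing (3) is the chance-constrained problem posed in [1], and its optimal value as a function of $\varepsilon$ is the optimal performance-violation plot.

### B. Earlier results in the optimization domain

A chance constraint is convex if the disturbance is log-concave and the constraint is jointly convex in decision and disturbance (Prékopa [9]). This covers $h$ in (3). It does not cover $\Theta$, which multiplies $w$.

Such products can be handled for a single linear inequality [8], a fact exploited for controller design in [20]. Lubin, Bienstock and Vielma [10], the work closest to ours, proved convexity for a two-sided linear inequality, and so for one squared Gaussian term, when $\varepsilon\le1/2$. For two squared terms they turn to approximations.

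The theory of eventual convexity [11], [12] gives convexity for several classes of constraints below a risk threshold that depends on the data or on the dimension. Extremal tail probabilities of centered Gaussian quadratic forms are studied in [14]. For general problems one uses conservative convex approximations [13] or sampling and discarding [1], [2]. To our knowledge, none of this work gives a tractable way to minimize (3) globally.

### C. Discussion of the role of the feedforward input

Completing the square in $u$ gives
$$\ell(\Theta y^\circ+h,w)=g(w)+|Z|^2,\qquad Z=Aw+b,\qquad g(w)=\min_u\ell(u,w).\tag{4}$$
Here $g$ is the cost of a controller that knows $w$ in advance, and $Z$ is the weighted deviation from that controller's input. The matrix $A$ is affine in $\Theta$. For fixed $\Theta$, the map $h\mapsto b$ is an affine bijection.

At the optimal feedforward input,
$$E[\,Z\mid \ell=q_\varepsilon\,]=0.\tag{5}$$
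Thus the deviation is centered over the disturbances that lie exactly on the border of violation. We shall prove that, at small risk, (5) forces the *whole* Hessian of the quantile to be positive semidefinite. Directions of negative curvature may exist, but only at controllers whose feedforward input is not optimal.

## III. PART II — VARIABLE ROBUSTNESS LQG CONTROL: CONVEXITY AND ALGORITHMS

**Assumption 1 (quadratic cost).** The function $\ell(u,w)$ is a jointly convex polynomial of degree two, strictly convex in $u$. The function $g$ in (4) is not constant. ∗

The first requirement holds for (1), and it also allows linear and cross terms. The second excludes only the case in which advance knowledge of the disturbance makes the optimal cost deterministic. No controllability, observability or stability assumption is made.

### A. Hidden convexity

**Definition 1 (reduced cost).** The reduced cost is $\bar q_\varepsilon(\Theta)=\min_h q_\varepsilon(\Theta,h)$. ∗

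**Theorem 1.** There is an absolute constant $\varepsilon_0>0$ such that the following holds for every problem satisfying Assumption 1 and every $\varepsilon\in(0,\varepsilon_0]$. For each matrix $\Theta$, the minimum over $h$ is attained at a unique point. The function $\bar q_\varepsilon$ is smooth and convex. It is strictly convex if the covariance of $y^\circ$ is nonsingular. ∗

The proof is in Appendices A–C. The theorem has direct consequences in the original controller parameters.

**Corollary 1.** Under Assumption 1, let $0<\varepsilon\le\varepsilon_0$ and consider the class of all affine causal controllers $(K,k)$.

1. A minimizer of $q_\varepsilon$ exists, and all minimizers generate the same input almost surely. Every stationary point of $q_\varepsilon$ is a global minimizer.
2. Given a controller, let $m$ and $\Sigma$ be the mean and covariance of $w$ conditional on $\ell=q_\varepsilon$. The controller is optimal if and only if it minimizes the average cost, in the same class, when $w$ has law $\mathcal N(m,\Sigma)$.
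3. For a fixed level $\lambda$, every stationary point of $\Pr\{\ell>\lambda\}$ with value in $(0,\varepsilon_0]$ is a global minimizer of this probability. ∗

By part 2, the optimal VRC controller is an LQG controller for its own borderline disturbances, and this fixed-point property certifies global optimality.

### B. The algorithm

Let $\mathcal P$ be a nonempty polytope of causal matrices $\Theta$, given by rational inequalities.

**Exact VRC Algorithm**

INPUT: rational problem data, $\mathcal P$, accuracy $\nu\in(0,1)$

1. Evaluate $q_\varepsilon(\Theta,h)$ by bisection, using the one-dimensional integral (21).
2. Evaluate $\bar q_\varepsilon(\Theta)$ by convex minimization over $h$, using step 1.
3. Minimize $\bar q_\varepsilon$ over $\mathcal P$ by the ellipsoid method, using step 2.
4. RETURN $K=(I+\Theta\mathcal G)^{-1}\Theta$ and $k=(I+\Theta\mathcal G)^{-1}h$.

**Theorem 2.** Fix a rational $\varepsilon\in(0,\varepsilon_0]$. Under Assumption 1, the algorithm finds $\Theta\in\mathcal P$ and $h$ with
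$$q_\varepsilon(\Theta,h)\le\min_{\mathcal P}\bar q_\varepsilon+\nu$$
in time polynomial in the size of the data and in $\log(1/\nu)$. If the covariance of $y^\circ$ is nonsingular, the same holds with $\mathcal P$ replaced by all causal matrices. ∗

The freedom to choose $h$ is essential.

**Theorem 3.** Fix any rational $\varepsilon\in(0,1)$. Finding $\Theta\in\mathcal P$ that minimizes $q_\varepsilon(\Theta,0)$ to a given accuracy $\nu$, encoded in binary, is NP-hard. This holds even under Assumption 1 with $T=1$. ∗

### C. Further comments on $\varepsilon_0$

The same $\varepsilon_0$ serves all dimensions, horizons, weights, means and covariances. The proof includes an argument by contradiction and gives no numerical value. In particular, we do not claim that $\varepsilon_0$ is as large as 1%. Optimality is always understood among affine controllers.

Some restriction on $\varepsilon$ is needed in Theorem 1. Let $Z=(a_1w_1,a_2w_2)+b$, and let $g$ be a small multiple of $w_3$. By symmetry and convexity in $b$, the choice $b=0$ is optimal. In the limit $g\to0$, and for $\varepsilon$ near one, the quantile has order $(1-\varepsilon)^2$ at $a=(1,0)$ and at $a=(0,1)$. At their midpoint it has order $1-\varepsilon$.

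## IV. AN EXAMPLE

Fix $\varepsilon\in(0,1)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\varepsilon)$. Fix a rational $\theta>0$ small enough that
$$\alpha:=2\theta-\theta^2(1+z/2)>0 .$$
For small $r>0$, choose $\tilde z$ with $|\tilde z-z|\le r^9$.

There is one decision stage. The controller observes $v=w_0-\tilde z$ and $w'\in\mathbb R^j$, and chooses $u=(u_a,u_b)\in\mathbb R\times\mathbb R^j$. The cost is
$$\ell=v+u_a+|u|^2,$$
so $g=v-1/4$ and Assumption 1 holds. Consider the gains
$$u_a=\theta r^3\,\tau\cdot w',\qquad u_b=r^3w'+\tau v,\qquad |\tau|\le r,\tag{6}$$
which are affine in $\tau\in\mathbb R^j$. Appendix E shows that, when $j^{3/2}r$ is small,
$$q_\varepsilon(\Theta(\tau),0)=r^6\big(j-\alpha|\tau|^2+O(j^{3/2}r^3)\big),\tag{7}$$
with constants depending only on $\varepsilon$ and $\theta$.

Take $j=1$. Without feedforward, both endpoints $\tau=\pm r$ are strictly better than the midpoint $\tau=0$. So $q_\varepsilon$ is nonconvex, whatever the value of $\varepsilon$.

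Now free the feedforward input and let $\varepsilon\le\varepsilon_0$. The reduced cost is even in $\tau$, as one sees by changing the signs of $\tau$, $w'$ and $u_b$. By Theorem 1 it is strictly convex. The midpoint has become the unique optimum.

## APPENDIX

Throughout, $\gamma$ is the standard Gaussian measure, $\|\cdot\|$ is the norm of $L^2(\gamma)$, and $\|\cdot\|_F$ is the Frobenius norm. We put $\operatorname{div}_\gamma X=\operatorname{div}X-w\cdot X$. In Appendices A–C, $C$ denotes absolute constants whose value may change, and constants in $O(\cdot)$ are absolute. We use four standard facts.

- **(G1)** If $\Psi$ is a vector-valued polynomial of degree at most two, then $(E|\Psi|^k)^{1/k}\le(k-1)\|\Psi\|$ for $k\ge2$, and $\|\Psi-E\Psi\|\le\|\nabla\Psi\|\le\sqrt2\|\Psi\|$ [16].
- **(G2)** If two sets are at distance at least $t$, the product of their Gaussian measures is at most $e^{-t^2/4}$ [17].
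- **(G3)** If $H$ is $\mathbb R^n$ or an open half-space and $V$ has smooth boundary, then $\min\{\gamma(H\cap V),\gamma(H\setminus V)\}$ is at most $C$ times the Gaussian surface area of $H\cap\partial V$ [18].
- **(G4)** Marginals of log-concave functions are log-concave [9].

### A. Proof of Theorem 1

*Level sets.* Let $S$ be a nonconstant convex polynomial of degree at most two. For $\lambda>\inf S$, let $\sigma_\lambda$ be the Gaussian surface measure on $\{S=\lambda\}$ divided by $|\nabla S|$. Its mass is the density $f(\lambda)>0$ of $S$, and $\sigma_\lambda/f(\lambda)$ is the conditional law of $w$ given $S=\lambda$.

For $\lambda_0>\inf S$, convexity bounds $|\nabla S(w)|$ below on $\{S\ge\lambda_0\}$ by a positive multiple of $(1+|w|)^{-1}$, locally uniformly in the coefficients of $S$. Repeated integration by parts along $\nabla S/|\nabla S|^2$ therefore produces only integrands of polynomial growth. It follows that $\Pr\{S\le\lambda\}$ is smooth in $\lambda>\inf S$ and in the coefficients. By the implicit function theorem, the quantiles are smooth too.

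Let $X$ be a smooth field with $X\cdot\nabla S=1$ at all levels near $\lambda$. Suppose that $X$ and its derivatives have polynomial growth there. For a polynomial $\Psi$, the divergence theorem gives
$$\frac{d}{d\lambda}\int\Psi\,d\sigma_\lambda=\int\big(X\cdot\nabla\Psi+\Psi\operatorname{div}_\gamma X\big)\,d\sigma_\lambda.\tag{8}$$

*The fundamental estimate.* Call $P$ *standardized* if
$$P(w)=w^T\Omega w-\operatorname{tr}\Omega+\beta\cdot w,\qquad\Omega\succeq0,\qquad 2\|\Omega\|_F^2+|\beta|^2=1 .$$
Such a $P$ has mean zero and variance one. By (G1) and Hölder's inequality, $E|P|\ge1/9$, so its positive and negative parts have mean at least $1/18$. The Cauchy–Schwarz and Chebyshev inequalities then give, with $c_0=10^{-4}$,
$$\Pr\{P\le-2c_0\}\ge c_0,\qquad \Pr\{c_0\le P\le1/c_0\}\ge c_0.\tag{9}$$
For standardized $P$, write $\sigma=\sigma_0$ and let $\|\cdot\|_\sigma$ be the norm of $L^2(\sigma)$. The following is proved in Appendix C.

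**Proposition 1.** There is an absolute $N_0>0$ with the following property. Let $P$ be standardized, and let $Z=Aw+b$ satisfy $A^TA\preceq\Omega$ and $\int Z\,d\sigma=0$. Let $Y=Bw+c$ be arbitrary, and let $\psi=Z\cdot Y-\kappa$, with the constant $\kappa$ chosen so that $\int\psi\,d\sigma=0$. Then $I(\lambda)=\int\psi^2d\sigma_\lambda$ satisfies
$$I'(0)\le\tfrac38\|Y\|_\sigma^2+N_0\|\psi\|_\sigma^2 .\tag{10}$$

We deduce the theorem, with
$$\varepsilon_0=\tfrac14c_0\exp(-N_0^2/2-N_0/c_0).$$

*The second derivative.* Let $q(A,b)$ be the $(1-\varepsilon)$-quantile of $S=g+|Z|^2$, where $Z=Aw+b$. The function $g$ is convex, being a partial minimum of a convex function. Since $g$ is nonconstant, so is $S$. The matrix of the quadratic part of $S$ dominates $A^TA$.

Perturb $Z$ to $Z+tY$, with $Y=Bw+c$, and differentiate
$$\Pr\{S+2tZ\cdot Y+t^2|Y|^2\le q(t)\}=1-\varepsilon$$
twice at $t=0$. With $\psi=Z\cdot Y-q'/2$ and $I(\lambda)=\int\psi^2d\sigma_\lambda$, this gives
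$$\int\psi\,d\sigma_q=0,\qquad f(q)\,q''=2\int|Y|^2d\sigma_q-4I'(q).\tag{11}$$
These are the quantile sensitivity formulas of [15], with an extra term due to $t^2|Y|^2$. Taking $Y$ constant shows that $\nabla_bq=0$ is equivalent to $\int Z\,d\sigma_q=0$, which is (5). Assume that this condition holds.

*Exponential tilting.* By (9), $q>ES$. Let $\Lambda(r)=\log Ee^{rS}$. In coordinates in which $S=\sum_i(\omega_iw_i^2+\beta_iw_i)+\text{const}$,
$$\Lambda''(r)=\sum_i\left[\frac{2\omega_i^2}{(1-2r\omega_i)^2}+\frac{\beta_i^2}{(1-2r\omega_i)^3}\right].$$
Thus $\Lambda''$ is nondecreasing, and $\Lambda'$ tends to infinity at the right end of its domain. Choose $r>0$ with $\Lambda'(r)=q$, and set $s^2=\Lambda''(r)$ and $N=rs$.

The measure $\gamma_r=e^{rS-\Lambda(r)}\gamma$ is Gaussian. In affine coordinates that make it standard, $P=(S-q)/s$ is standardized. Also
$$rq-\Lambda(r)=\int_0^rt\Lambda''(t)\,dt\le N^2/2 .$$
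Hence, by (9),
$$\varepsilon=e^{\Lambda(r)-rq}\int_{\{P>0\}}e^{-NP}d\gamma_r\ \ge\ c_0\exp(-N^2/2-N/c_0).$$
Since $\varepsilon\le\varepsilon_0$, we have $N\ge N_0$.

Mark with a tilde the objects associated with $P$ and $\gamma_r$. Then
$$\sigma_\lambda=s^{-1}e^{\Lambda(r)-r\lambda}\,\tilde\sigma_{(\lambda-q)/s}.$$
Proposition 1 applies to $\tilde Z=Z/\sqrt s$, $\tilde Y=Y/\sqrt s$ and $\tilde\psi=\psi/s$. It yields
$$I'(q)=e^{\Lambda(r)-rq}\big(\tilde I'(0)-N\tilde I(0)\big)\le\tfrac38e^{\Lambda(r)-rq}\int|\tilde Y|^2d\tilde\sigma=\tfrac38\int|Y|^2d\sigma_q .$$
Substituting in (11),
$$q''\ge\tfrac12E\big[\,|Y|^2\mid S=q\,\big]\qquad\text{in every direction, whenever }\nabla_bq=0.\tag{12}$$

*Elimination of $b$.* For fixed $A$, the set $\{(w,b,\lambda):S\le\lambda\}$ is convex. By (G4), $\Pr\{S\le\lambda\}$ is log-concave in $(b,\lambda)$, so $q(A,\cdot)$ has a convex epigraph. Moreover
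$$q(A,b)\ge ES=Eg+\|A\|_F^2+|b|^2,\tag{13}$$
so a minimizer $b(A)$ exists. By (12), the Hessian in $b$ at a minimizer is positive definite. The minimizer is therefore unique, and it is smooth in $A$ by the implicit function theorem.

Because $\nabla_bq=0$ at $b(A)$, the second derivative of $q(A,b(A))$ in direction $B$ equals that of $q$ in direction $(B,Db(A)[B])$. It is nonnegative by (12).

If $A\ne0$, the quadratic part of $S$ has a positive eigenvalue. Each point of the open set $\{S<q\}$ then lies on a segment with both ends in $\{S=q\}$, so this surface lies in no hyperplane. The right side of (12) is thus positive whenever $A\neq0$ and $B\ne0$. Hence $q(A,b(A))$ is strictly convex in $A$.

Finally, $\Theta\mapsto A$ is affine, and it is injective when the covariance of $y^\circ$ is nonsingular. ∎

### B. Two lemmas on a standardized level set

**Lemma 1.** Let $P$ be standardized, let $k\ge2$ be even, and let $\Psi$ be a vector-valued polynomial of degree at most two. Then
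$$\int|\Psi|^kd\sigma\le C_k\|\Psi\|^k,\qquad\int|\nabla P|^{-k}d\sigma\le C_k,\qquad\sigma(\mathbb R^n)\ge1/C,$$
where $C_k$ depends only on $k$. For $X_0=\nabla P/|\nabla P|^2$, the $k$-th $\sigma$-moments of $|X_0|$ and $\operatorname{div}_\gamma X_0$ are also at most $C_k$.

*Proof.* We start with a familiar argument from the concentration theory of convex functions. By convexity, the set $\{P\ge-c_0,\ |\nabla P|\le t\}$ is at distance at least $c_0/t$ from $\{P\le-2c_0\}$. By (9) and (G2), its measure is at most $c_0^{-1}e^{-c_0^2/(4t^2)}$. So each $\gamma$-moment of $|\nabla P|^{-1}$ on $\{P\ge-c_0\}$ is bounded uniformly in $P$.

Direct differentiation gives
$$|\operatorname{div}_\gamma X_0|\le\frac{|\Delta P-w\cdot\nabla P|+4}{|\nabla P|^2},\qquad\|\Delta P-w\cdot\nabla P\|\le2.\tag{14}$$
Fix a smooth function $\chi$ supported in $[-c_0,c_0]$, with $\chi(0)=1$. For $W=|\Psi|^k$ or $W=|\nabla P|^{-k}$, the divergence theorem gives
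$$\int W\,d\sigma=\int_{\{P<0\}}\big[\chi'(P)W+\chi(P)(X_0\cdot\nabla W+W\operatorname{div}_\gamma X_0)\big]d\gamma .$$
In the first case $|\nabla W|\le k|\Psi|^{k-1}|\nabla\Psi|$, and in the second $|\nabla W|\le2k|\nabla P|^{-k-1}$. Hölder's inequality and (G1) prove the first two bounds. Together with (14), these prove the assertion about $X_0$.

Finally, (9) and (G3) give $\int|\nabla P|\,d\sigma\ge1/C$. Since $\int|\nabla P|^2d\sigma\le C$, Cauchy–Schwarz gives $\sigma(\mathbb R^n)\ge1/C$. ∎

**Lemma 2.** For every $\delta_0>0$ there is $\mu>0$ such that $\|Y\|_\sigma\ge\mu\|Y\|$ for every affine $Y$ and every standardized $P$ with $\|\Omega\|_F\ge\delta_0$, in every dimension.

*Proof.* It suffices to treat scalar $Y$. Suppose that there are $P_i$ and $Y_i$ with $\|\Omega_i\|_F\ge\delta_0$, $\|Y_i\|=1$ and $\|Y_i\|_{\sigma_i}\to0$. Rotate so that $Y_i=a_iw_0+b_i$, where $w=(w_0,w')$. Regard all these functions as defined on one infinite Gaussian sequence.

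Lemma 1 gives $|b_i|\le C|a_i|+o(1)$, so $|a_i|$ is bounded away from zero. After passing to a subsequence, $\|w_0-m\|_{\sigma_i}\to0$ for some real $m$.

Choose $t_i\to0$ so slowly that $\sigma_i\{|w_0-m|>t_i\}\to0$. By Cauchy–Schwarz and Lemma 1, the Gaussian surface area of $\{P_i=0\}$ in this region tends to zero. Apply (G3) to its two half-spaces. Along a subsequence, the sign of $P_i$ converges in probability to a constant on each of $\{w_0>m\}$ and $\{w_0<m\}$. By (9), the two constants are opposite.

Fix $t>0$. By Fubini's theorem, with $w'$-probability tending to one, $P_i(\cdot,w')$ has a zero in $[m-t,m+t]$. In that case
$$|P_i(m,w')|\le t|\partial_0P_i(m,w')|+t^2 .$$
The derivative is bounded in $L^2$ and $t$ is arbitrary, so $P_i(m,\cdot)\to0$ in probability. By (G1) and the Paley–Zygmund inequality, the convergence also holds in $L^2$.

It follows that the $w'$-block of $\Omega_i$ tends to zero in Frobenius norm. Since $\Omega_i\succeq0$, so does the off-diagonal block. Along a further subsequence,
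$$P_i\to(w_0-m)(\omega w_0+b)\quad\text{in }L^2,$$
where $\omega$ is the limit of the remaining entry of $\Omega_i$. The limit is nonzero, and it changes sign at $m$ and nowhere else. This forces $\omega=0$. Hence $\|\Omega_i\|_F\to0$, a contradiction. ∎

### C. Proof of Proposition 1

The operator norm of $A$ is at most one. By Lemma 1, the $\sigma$-mean of every unit linear functional is at most $C$. The condition $\int Z\,d\sigma=0$ thus gives $|b|\le C$. Since $\nabla\psi=A^TY+B^TZ$, we get $\|\nabla\psi\|\le C\|Y\|$.

The condition $\int\psi\,d\sigma=0$ and Lemma 1 give $|E\psi|\le C\|\psi-E\psi\|$. With (G1), we conclude that
$$\|\psi\|+\|\nabla\psi\|\le C\|Y\|.\tag{15}$$

By Young's inequality, it is enough to prove
$$I'(0)\le\tfrac5{16}\|Y\|_\sigma^2+C\|\psi\|_\sigma\|Y\|_\sigma+C\|\psi\|_\sigma^2.\tag{16}$$
Put $\delta=\|\Omega\|_F$. A small absolute constant $\delta_0$ will be fixed at the end of Case 2, whose constants do not depend on it.

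**Case 1: $\delta\ge\delta_0$.** Use (8) with $X_0$. Hölder's inequality, Lemma 1 and (15) give $I'(0)\le C\|\psi\|_\sigma\|Y\|$. Lemma 2 then gives (16).

**Case 2: $\delta<\delta_0$.** Now most of the level set is close to a hyperplane, and $\|Y\|$ may be arbitrarily larger than $\|Y\|_\sigma$. One term of $I'(0)$ will have to be computed exactly.

*Step 1: coordinates.* For $t\in[0,1]$, let $w(t)=t(I-2t\Omega)^{-1}\beta$. Then $w(t)=t\nabla P(w(t))$. Let $e(t)$ be the unit vector along this gradient. The function
$$w(t)^T\Omega w(t)+\beta\cdot w(t)-e(t)^T\Omega e(t)$$
is nonpositive at $t=0$ and positive at $t=1$. Choose a zero $t$, and take orthonormal coordinates $(w_0,w')$ with first axis $e(t)$.

Then $w(t)=(\bar w,0)$ with $0\le\bar w\le2$. With $v=w_0-\bar w$,
$$P=pv+\omega v^2+2vL+R,\qquad R=w'^T\Omega'w'-\operatorname{tr}\Omega' .$$
Here $p=1+O(\delta)$, $0\le\omega\le\delta$, $\Omega'$ is the $w'$-block of $\Omega$, and $L$ is linear in $w'$.

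Put $\eta=\|\Omega'\|_F\le\delta$. Positivity of $\Omega$ gives $\|L\|^2\le\omega\eta$, and $\|R\|^2=2\eta^2$. Hence $\Xi=|L|+|R|$ has $L^k(\gamma)$-norm at most $C_k\sqrt{\delta\eta}$.

Write
$$Z=av+A'w'+\zeta,\qquad Y=\tau v+Y',\qquad Y'=B'w'+c' .$$
From $A^TA\preceq\Omega$ we have $|a|^2\le\omega$ and $A'^TA'\preceq\Omega'$. Define
$$M^2=\|Y'\|^2+\eta^2|\tau|^2,\qquad U=\tau\cdot A'w' .$$
Note that $\|U\|\le\sqrt\eta\,|\tau|$.

*Step 2: the two sheets.* Let $\Gamma=\{|L|\le1/16,\ |R|\le1/16\}$. This set depends only on $w'$ and is symmetric under $w'\mapsto-w'$. Markov's inequality with eighth moments gives
$$\sigma(\Gamma^c)+\gamma(\Gamma^c)\le C\delta^4\eta^4.\tag{17}$$

Let $D=\partial_0P$, so that $D^2=(p+2L)^2-4\omega(R-P)$. For small $\delta_0$, we have $1/2\le D^2\le2$ whenever $|L|,|R|,|P|\le1/8$. Over $\Gamma$, the surface $\{P=0\}$ therefore consists of the following graphs.

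- The *near sheet*, where $D>0$ and
$$v=\frac{-2R}{p+2L+D}=-\frac Rp+O(|R|\,\Xi).$$
- If $\omega>0$, the *far sheet*, where $D<0$ and
$$v=-\frac{p+2L+|D|}{2\omega}\le-\frac1{2\omega}.$$

On each sheet, $\sigma$ has density $\varphi(\bar w+v)/|D|$ with respect to $\gamma(dw')$. Both densities are bounded Lipschitz functions of $(L,R)$, with absolute constants. On the far sheet this holds because the Gaussian factor dominates every power of $1/\omega$. The near density is at least $1/C$ and equals $\rho+O(\Xi)$, where $\rho=\varphi(\bar w)/p$.

Below, $E_\Gamma$ denotes integration over $\Gamma$ against $\gamma(dw')$, with $v$ evaluated on the near sheet.

*Step 3: what $\|Y\|_\sigma$ controls.* On the near sheet,
$$Y=Y'-\tau R/p+O(|\tau||R|\,\Xi).$$
Since $R$ is orthogonal to affine functions,
$$\|Y'-\tau R/p\|^2=\|Y'\|^2+2\eta^2|\tau|^2/p^2\ge M^2 .$$
Using (G1) and (17), we obtain $\|Y\|_\sigma^2\ge(\rho-C\delta)M^2$. Also $\tau v=Y-Y'$, and $\|Y'\|_\sigma\le CM$ by Lemma 1. Therefore
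$$M\le C\|Y\|_\sigma,\qquad\rho|c'|^2\le(1+C\delta)\|Y\|_\sigma^2,\qquad|\tau|\,\|v\|_\sigma\le C\|Y\|_\sigma.\tag{18}$$

*Step 4: use of the centering.* Let $e$ be a unit vector. The function $e\cdot A'w'$ is odd and has norm at most $\sqrt\eta$, so it integrates to zero over $\Gamma$ against any constant density. The Lipschitz bounds of Step 2, together with (17), give
$$\Big|\int e\cdot A'w'\,d\sigma\Big|\le C\sqrt\delta\,\eta .$$
Since $\int Z\,d\sigma=0$, it follows that $|\zeta|\le C\sqrt\delta\,(\|v\|_\sigma+\eta)$. By (18),
$$|\tau||\zeta|\le C\sqrt\delta\,\|Y\|_\sigma.\tag{19}$$

*Step 5: reduction to one term.* Let $\chi$ be a fixed smooth function of $(L,R)$, with values in $[0,1]$, equal to one on a neighborhood of $[-1/16,1/16]^2$ and supported in $[-1/8,1/8]^2$. With $e_0$ the first coordinate vector, apply (8) to
$$X=\chi\,e_0/D+(1-\chi)X_0 .$$
This gives
$$I'(0)=\int\big(2\psi\,X\cdot\nabla\psi+\psi^2\operatorname{div}_\gamma X\big)d\sigma .$$

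By Lemma 1, each $\sigma$-moment of $|X|$ and of $\operatorname{div}_\gamma X$ is uniformly bounded. By (15) and (17), the contribution of $\Gamma^c$ is at most
$$C\delta^2\eta^2\|Y\|^2\le C\delta^2\eta^2(M^2+|\tau|^2)\le C\delta\|Y\|_\sigma^2 .$$

On $\Gamma$ we have $\operatorname{div}_\gamma X=-w_0/D-2\omega/D^2\le C$. Indeed, $w_0$ is bounded on the near sheet, and $w_0/D>0$ on the far sheet. Also, on $\Gamma$,
$$D\,X\cdot\nabla\psi=U+\big[a\cdot Y+(a\cdot\tau)v+\tau\cdot\zeta\big].$$
By (18) and (19), the bracket has $\sigma$-norm at most $C\|Y\|_\sigma$.

Let $m$ be the $\sigma$-mass of the far sheet. Since $|v|\ge1$ there, (18) gives $|\tau|\sqrt m\le C\|Y\|_\sigma$. By Cauchy–Schwarz and Lemma 1,
$$\int_{\rm far}U^2d\sigma\le C\sqrt m\,\eta|\tau|^2\le C\|Y\|_\sigma^2 .$$

On the near sheet, the density divided by $D$ equals $\rho/p+O(\Xi)$. The error term contributes at most
$$C\|\psi\|_\sigma\|U\Xi\|\le C\|\psi\|_\sigma\,\eta|\tau|\le C\|\psi\|_\sigma\|Y\|_\sigma .$$
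Collecting these estimates,
$$I'(0)\le\frac{2\rho}{p}E_\Gamma[\psi U]+C\delta\|Y\|_\sigma^2+C\|\psi\|_\sigma\|Y\|_\sigma+C\|\psi\|_\sigma^2.\tag{20}$$

*Step 6: the remaining term.* Expand
$$\psi=(av+\zeta)\cdot Y+\big[(A'w')\cdot(B'w')-\kappa\big]+c'\cdot A'w'+Uv .$$
The bracket is even in $w'$ and $U$ is odd, so the bracket contributes nothing to $E_\Gamma[\psi U]$.

On the near sheet, the $L^4$-norms of $v$ and $Y$ are $O(\eta)$ and $O(M)$. By (18) and (19), the first term contributes at most
$$CM\sqrt\eta\,|\tau|\,(\sqrt\delta\,\eta+|\zeta|)\le C\delta\|Y\|_\sigma^2 .$$

In the last two terms, replace $v$ by $-R/p$ and then extend the integral from $\Gamma$ to all $w'$. By Step 2, this costs $O(\delta M^2)$. The resulting Gaussian moments are
$$E[(c'\cdot A'w')U]=c'\cdot A'A'^T\tau,$$
$$E[U^2R]=2\tau^TA'\Omega'A'^T\tau\ge2|A'A'^T\tau|^2 .$$
The inequality uses $\Omega'\succeq A'^TA'$.

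Set $\xi=A'A'^T\tau/p$. Since $c'\cdot\xi-2|\xi|^2\le|c'|^2/8$, (18) gives
$$\frac{2\rho}{p}E_\Gamma[\psi U]\le2\rho\,(c'\cdot\xi-2|\xi|^2)+C\delta\|Y\|_\sigma^2\le\big(\tfrac14+C\delta\big)\|Y\|_\sigma^2 .$$
Insert this in (20), and fix $\delta_0$ so small that the total coefficient of $\|Y\|_\sigma^2$ is at most $5/16$. This proves (16). ∎

### D. Proofs of Corollary 1 and Theorem 2

*Corollary 1.* The matrices $A$ generated by causal controllers form an affine space, and $b$ is free. Existence follows from (13). The optimal pair $(A,b)$ is unique by the strict convexity shown in Appendix A, and it determines the input.

Stationarity is preserved by the change of variables (2). At a stationary point, $h$ is optimal by convexity in $h$, and $\Theta$ is stationary for the convex function $\bar q_\varepsilon$. This proves part 1.

By (11), the gradient of $q_\varepsilon$ equals the gradient of the average cost under the conditional law of $w$, with that law held fixed. This average is convex in $(\Theta,h)$ and depends on the law only through $m$ and $\Sigma$. Part 2 follows.

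For part 3, let $\varepsilon$ be the value of the probability at the stationary point. There $\lambda=q_\varepsilon$, and the gradient of the probability is $f(\lambda)\nabla q_\varepsilon$. So the controller minimizes $q_\varepsilon$. A controller with a smaller probability would have $q_\varepsilon<\lambda$, which is impossible. ∎

*Theorem 2.* We first evaluate the quantile. After a rational shift and scaling, the cost is $S=w^T\Omega w+\beta\cdot w$ with variance in $[1,4]$. By (9) and Chebyshev's inequality, its quantile lies in $[c_0,C_\varepsilon\sqrt n]$. Its moment generating function continues analytically as
$$\mathcal M(t)=\det(I-2t\Omega)^{-1/2}\exp\big(\tfrac12t^2\beta^T(I-2t\Omega)^{-1}\beta\big).$$

For $\omega\ge0$ and $\pi/4\le\arg t\le\pi/2$, we have $|1-2t\omega|\ge2^{-1/2}$ and $\operatorname{Re}[t^2/(1-2t\omega)]\le0$. Hence $|\mathcal M|\le2^{n/4}$ in this sector. Rotating the contour in the Laplace inversion formula gives, for $\lambda>0$,
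$$\Pr\{S>\lambda\}=\frac13+\frac1\pi\int_0^\infty\operatorname{Im}\big[e^{-t\lambda}\mathcal M(t)\big]_{t=re^{i\pi/3}}\,\frac{dr}r.\tag{21}$$

For $\lambda$ in the above range, truncation at $r=O(n+j)$ causes an error of at most $2^{-j}$. The integrand has a removable singularity at zero. It extends analytically to a neighborhood of the half-line of fixed width, where it is bounded by $2^{O(n)}$. Piecewise Taylor expansion of degree $O(n+j)$ therefore evaluates (21) to $j$ bits in polynomial time.

By (G4), the distribution function of $S$ is log-concave. By (9) it is below $1-2\varepsilon$ at $ES$, and by Chebyshev's inequality it exceeds $1-\varepsilon/4$ at $ES+C_\varepsilon$. Its derivative is thus bounded below by a positive constant depending on $\varepsilon$ wherever its value is in $[1-2\varepsilon,1-\varepsilon/2]$. Bisection then evaluates the quantile to $j$ bits in polynomial time.

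We now use [19, Theorem 4.3.13]. It states that a convex function given by an approximate evaluation oracle can be minimized approximately in oracle-polynomial time over a convex body with a membership oracle and known inner and outer balls. The dependence on the accuracy is logarithmic.

For fixed $\Theta$, the optimal $h$ satisfies $E\ell\le q_\varepsilon(\Theta,0)$ by (13). Since $E\ell$ is a strictly convex rational quadratic in $h$, this confines $h$ to a computable ball whose radius has polynomial bit length. One application of the cited theorem evaluates $\bar q_\varepsilon$.

By Theorem 1, a second application minimizes $\bar q_\varepsilon$. We work in the affine hull of $\mathcal P$ and shrink $\mathcal P$ slightly toward a relative interior point, so that the output is feasible.

If the covariance of $y^\circ$ is nonsingular, $E\ell$ is strictly convex in $(\Theta,h)$. The inequality $E\ell\le q_\varepsilon(0,0)$ then confines the unconstrained optimum to a computable box, which serves as $\mathcal P$. ∎

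### E. Proofs of (7) and Theorem 3

Here constants may depend on $\varepsilon$ and $\theta$. Put $d=r^3$, $\xi=\tau\cdot w'$ and $W=\sqrt j+|w'|$. For $0\le s\le2j$, the event $\ell\le d^2s$ under (6) is
$$|\tau|^2v^2+(1+2d\xi)v+\theta d\xi+d^2\big(|w'|^2+\theta^2\xi^2-s\big)\le0 .$$

When $dW$ is below a small constant, this is an interval in $v$. Its lower end is below $-1/(4r^2)$, or is $-\infty$, so the lower tail has probability $O(d^3)$. Its upper end is
$$v_+=-\theta d\xi+d^2\big[s-|w'|^2+(2\theta-\theta^2-\theta^2|\tau|^2)\xi^2\big]+O(d^3W^3).$$

Now use
$$\Phi(\tilde z+v_+)=1-\varepsilon+\varphi(z)(v_+-zv_+^2/2)+O(d^3W^3)$$
and average over $w'$. By Markov's inequality, the region where $dW$ is not small contributes $O(d^3EW^3)$, both to the probability and to the terms of the expansion. Since $E\xi=0$, $E\xi^2=|\tau|^2$ and $EW^3=O(j^{3/2})$,
$$\Pr\{\ell\le d^2s\}=1-\varepsilon+\varphi(z)d^2\big[s-j+\alpha|\tau|^2+O(j^{3/2}r^3)\big].$$
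This proves (7).

We reduce from PARTITION. Given positive integers $n_1,\dots,n_j$ with maximum $\bar n$, restrict $\tau$ to the polytope
$$|\tau_i|\le r/j,\qquad\sum_in_i\tau_i=0 .$$
If a partition exists, the maximum of $|\tau|^2$ is $r^2/j$.

Suppose that no partition exists. Each vertex then has exactly one coordinate strictly inside its bounds. If this is coordinate $i$, it is an integer multiple of $r/(jn_i)$. The maximum of $|\tau|^2$ is attained at a vertex, so it is at most $r^2/j-\Delta$, where $\Delta=r^2/(j^2\bar n)$.

Take $r=r_0/(j^4\bar n)$, with a sufficiently small rational constant $r_0$. The error inside the parentheses in (7) is then at most $\alpha\Delta/8$. Take a rational $\nu$ between $\alpha r^6\Delta/8$ and $\alpha r^6\Delta/4$. A $\nu$-optimal gain satisfies $|\tau|^2\ge r^2/j-\Delta/2$ if and only if a partition exists. All data, including a rational $\tilde z$, can be computed in polynomial time. ∎

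## REFERENCES

[1] M.C. Campi and S. Garatti. Variable robustness control: principles and algorithms. *Proc. MTNS*, 2010.

[2] M.C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *J. Optim. Theory Appl.*, 148, 2011.

[3] D.H. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Trans. Automat. Control*, 18, 1973.

[4] P. Whittle. Risk-sensitive linear/quadratic/Gaussian control. *Adv. Appl. Probab.*, 13, 1981.

[5] H. Bijl, J.-W. van Wingerden, T.B. Schön and M. Verhaegen. Mean and variance of the LQG cost function. *Automatica*, 67, 2016.

[6] R. Teng, Z. Wang and Y. Gao. Exact variance of random return in distributional LQR and its application to mean-variance optimal control. arXiv:2609.39981, 2026.

[7] A. Ben-Tal, S. Boyd and A. Nemirovski. Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems. *Math. Program.*, 107, 2006.

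[8] S. Kataoka. A stochastic programming model. *Econometrica*, 31, 1963.

[9] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

[10] M. Lubin, D. Bienstock and J.P. Vielma. Two-sided linear chance constraints and extensions. arXiv:1507.01995, 2016.

[11] R. Henrion and C. Strugarek. Convexity of chance constraints with independent random variables. *Comput. Optim. Appl.*, 41, 2008.

[12] W. van Ackooij and J. Malick. Eventual convexity of probability constraints with elliptical distributions. *Math. Program.*, 175, 2019.

[13] A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.*, 17, 2006.

[14] G.J. Székely and N.K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*, 126, 2003.

[15] C. Gouriéroux, J.-P. Laurent and O. Scaillet. Sensitivity analysis of values at risk. *J. Empirical Finance*, 7, 2000.

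[16] V.I. Bogachev. *Gaussian Measures*. AMS, 1998.

[17] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1, 1991.

[18] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123, 1996.

[19] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] G. Schildbach, P. Goulart and M. Morari. Linear controller design for chance constrained systems. *Automatica*, 51, 2015.
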